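\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\DS}{D_{\mathrm{RLS}}}
\newcommand{\DO}{D_{\mathrm{RLO}}}

\title{The Price of Obliviousness in Load Balancing by Random Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much migrating clients lose by ignoring server loads. The system consists of $m$ identical Processor Sharing servers with Poisson arrivals, exponential service requirements and average load $1-\varepsilon$. Every client samples a uniformly random server at a fixed rate $\beta$. Under Random Local Search (RLS) she moves there if her service rate improves. Under the Random Load-Oblivious strategy (RLO) she always moves. Numerical results of Ganesh et al.\ suggest that the two strategies perform almost equally well.

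We first determine the mean sojourn time of each strategy up to an additive error that depends only on $\beta$. With $L=\log\min\{m,1/\varepsilon\}$, the excess over a fully pooled system grows like $L/\log L$ under RLS and like $L$ under RLO. No state-dependent rule for accepting the sampled moves beats RLS by more than an additive constant. We then show that the largest ratio of the two sojourn times over all loads is $W(\beta\log m)+o(1)$ as $m\to\infty$, where $W$ is the Lambert function. The price of obliviousness is thus unbounded, but grows only like $\log\log m$.
\end{abstract}

\maketitle

\section{Introduction}

In many distributed systems, a client learns how busy a resource is only by trying it. A radio looking for a quiet frequency band is a typical example. Load is then balanced by letting clients move during their service. A client may compare the new resource with her current one before she commits to it, or she may hop blindly. Blind hopping needs no measurements, so one would like to know what the comparison is worth.

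Ganesh, Lilienthal, Manjunath, Prouti\`ere and Simatos \cite{GLMPS} studied both options, under the names \emph{Random Local Search} (RLS) and \emph{Random Load-Oblivious} (RLO). They proved that each is stable whenever the total arrival rate is below the total capacity. In their experiments, RLS typically improved on RLO by less than $20\%$. We ask how large the improvement can be. We call the largest ratio of the two mean sojourn times, over all stable loads, the \emph{price of obliviousness}.

The usual limits do not answer this question. For a fixed number of servers in heavy traffic, the ratio tends to one. At a fixed load, it stays bounded as the number of servers grows. The worst case lies between these regimes, so we need estimates that are uniform in both parameters.

We consider $m$ servers of unit capacity, with exponential service requirements and a fixed sampling rate $\beta$. Poisson arrivals of total rate $m(1-\varepsilon)$ are split among the servers in an arbitrary way. Put $L=\log\min\{m,1/\varepsilon\}$, and let $W$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$. We obtain the following results, in which the implied constants depend only on $\beta$.

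\begin{itemize}
\item \emph{Load-aware strategies.} The mean sojourn time under RLS is
\[
\frac1{m\varepsilon}+\frac{L}{W(\beta L)}+O(1).
\]
This is optimal up to $O(1)$ among all rules that accept or reject the sampled moves on the basis of the current loads of all the servers.

\item \emph{Load-oblivious strategies.} The mean sojourn time under RLO with uniform sampling is
\[
\frac1{m\varepsilon}+L+\frac1\beta\log(1+L)+O(1).
\]
It follows that the price of obliviousness is $W(\beta\log m)+o(1)$ as $m\to\infty$. Faster hopping does not remove this loss: at load $1-1/m$, every load-oblivious random walk, whatever its rates, is worse than RLS by a factor of at least $W(\beta\log m)-o(1)$.
\end{itemize}

Section 2 presents the model. Section 3 reduces the problem to a question about idle servers. Sections 4 and 5 treat load-aware and load-oblivious strategies. Section 6 discusses earlier work, and Section 7 concludes.

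\section{Model description and notation}

There are $m\ge2$ Processor Sharing servers of capacity one. Clients arrive at server $i$ as a Poisson process of rate $\lambda_i\ge0$, independently across servers. Their service requirements are independent and exponential with mean one. We assume that $\lambda=m^{-1}\sum_i\lambda_i$ lies in $(0,1)$, and write $\varepsilon=1-\lambda$. The state $N(t)\in\mathbb N^m$ lists the numbers of clients at the servers.

Under a \emph{sampling strategy}, each client draws one of the $m$ servers uniformly at the ticks of her own Poisson clock of rate $\beta>0$. She moves there with a probability that may be any function of the current state and of the two servers involved. The two main examples are the following.
\begin{itemize}
\item \emph{RLS.} In state $n$, a client at server $j$ who draws server $i$ moves if and only if $n_j\ge n_i+2$.
\item \emph{RLO.} The client always moves.
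\end{itemize}
As in \cite{GLMPS}, we also consider clients who follow independent continuous-time random walks with an arbitrary irreducible generator $Q$. We call this strategy RLO$(Q)$.

In all cases $N(\cdot)$ is a Markov process, and the empty state can be reached from every state. A strategy is \emph{stable} if this process has a stationary law, which is then unique. RLS, RLO and RLO$(Q)$ are stable for $\lambda<1$ \cite[Theorems 4.1 and 4.2]{GLMPS}. Unless stated otherwise, $\P$ and $\E$ refer to the stationary law.

We write $\av{u_i}=m^{-1}\sum_iu_i$ and $|n|=\sum_in_i$. The population per server and the fraction of idle servers are
\[
Y=\av{n_i},\qquad Z=\av{\ind{n_i=0}}.
\]
By Little's law, the mean sojourn time is $D=\E Y/\lambda$. We set
\[
M=\min\{m,1/\varepsilon\},\qquad L=\log M,\qquad w=\frac{L}{W(\beta L)}.
\]
Thus $(\beta w)^w=M$, and $w\sim L/\log L$ as $M\to\infty$. The constants $C$, which may change from line to line, depend only on $\beta$. So do the constants in $O(\cdot)$ and the threshold in the phrase ``$M$ is large''.

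Let $\Omega$ be the generator. We use two standard consequences of Dynkin's formula (see, e.g., \cite{MT}).
\begin{itemize}
\item[(D1)] If $V,f,h\ge0$ and $\Omega V\le-f+h$, then $\E f\le\E h$. No integrability of $V$ is required.
\item[(D2)] If $V$ is bounded and $\E Y<\infty$, then $\E[\Omega V]=0$.
\end{itemize}

\section{Idle servers}

Every stable strategy leaves the same fraction of the capacity unused. Strategies differ in how many clients are present while this happens. The first lemma makes this precise. It is a stochastic decomposition of the kind found by Fuhrmann and Cooper \cite{FC}.

\begin{lemma}\label{lem:dec}
Under any stable strategy, $\E Z=\varepsilon$. Define a random variable $Y^0$ by $\E f(Y^0)=\E[Zf(Y)]/\varepsilon$ for all $f\ge0$. Then $Y$ has the law of $Y^0+G/m$, where $G$ is independent of $Y^0$ and $\P(G=k)=\varepsilon\lambda^k$ for $k\ge0$. In particular,
\begin{equation}\label{eq:D}
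D=\frac1{m\varepsilon}+\frac{\E Y^0}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p(s)=\P(|N|=s)$ and $z(s)=\E[Z;|N|=s]$. Migrations preserve $|N|$, so balancing the flows between levels $s-1$ and $s$ gives $\lambda p(s-1)=p(s)-z(s)$. This also holds for $s=0$, with $p(-1)=0$. Summing over $s$ gives $\E Z=\varepsilon$. Iterating gives $p(s)=\sum_{u\le s}\lambda^{s-u}z(u)$, which is the stated convolution.
\end{proof}

The term $1/(m\varepsilon)$ is the mean sojourn time at a single server of capacity $m$. Since $\varepsilon M=\min\{1,m\varepsilon\}$, any $m$ consecutive values of $G$ have total probability at most $\varepsilon M$. Also $\P(G<m)=1-\lambda^m\ge\varepsilon M/2$. Hence, for all real $t$ and $0<\theta\le2$,
\begin{gather}
\P(t\le Y<t+1)\le\varepsilon M,\qquad
\P(Y\le t+1)\ge\tfrac12\varepsilon M\,\P(Y^0\le t),\label{eq:window}\\
\frac{\varepsilon M}{2e^2}\,\E e^{-\theta Y^0}\le\E e^{-\theta Y}\le\frac{3\varepsilon M}{\theta}\,\E e^{-\theta Y^0}.\label{eq:laplace}
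\end{gather}

\begin{lemma}\label{lem:rough}
Under RLS and under RLO, $\E[Y^0;Y^0>4L]\le C$ and
\[
D=\frac1{m\varepsilon}+\E Y^0+O(1).
\]
\end{lemma}

\begin{proof}
Fix an integer $k\ge0$. Put $x_i=n_i-Y/3$, $g=e^{-|Y-k|}$ and $V=g\av{e^{-x_i}}$. An arrival or a departure multiplies $ge^{-x_i}$ by at most $e^{2/m}$, except that a departure from $i$ multiplies it by at most $e^2$. These transitions have total rate at most $2m$, so they contribute at most $16V$ to $\Omega V$.

A migration from $j$ to $i\ne j$ changes $V$ by
\[
\frac gm\bigl[(e-1)e^{-x_j}-(1-e^{-1})e^{-x_i}\bigr].
\]
Under RLO it has rate $\beta n_j/m$. Adding the nonnegative terms with $i=j$, we see that migrations contribute at most
\[
\beta(e-1)g\av{(n_i-Y/e)e^{-x_i}}\le\beta(e-1)g\av{x_ie^{-x_i}}.
\]
RLS performs exactly the migrations that decrease $V$, so the same bound holds for it. The function $(17+\beta(e-1)x)e^{-x}$ is bounded above on $\mathbb R$. Therefore $\Omega V\le-V+Cg$, and (D1) and \eqref{eq:window} give $\E V\le C\varepsilon M$. On $\{k\le Y<k+1\}$ we have $V\ge Ze^{k/3-1}$, so
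\[
\P(k\le Y^0<k+1)\le CMe^{-k/3}.
\]
Multiplying by $k+1$ and summing over $k\ge\lfloor4L\rfloor$ proves the first claim. In particular $\E Y<\infty$.

At least $m(Y-(1-Z))$ clients are not alone at their server. Each of them moves to an idle server at rate $\beta Z$, which reduces the number of idle servers by one. That number increases at rate at most $(1+\beta)m(1-Z)$. By (D2), $\beta\E[ZY]\le(1+2\beta)\lambda$. Hence
\[
0\le\E Y^0/\lambda-\E Y^0=\E[ZY]/\lambda\le2+1/\beta,
\]
and the second claim follows from \eqref{eq:D}.
\end{proof}

\section{Load-aware strategies}

\subsection{Mean sojourn time}

The next two theorems hold for all $m\ge2$ and all arrival rates with $0<\lambda<1$.

\begin{theorem}\label{th:lower}
Every stable sampling strategy satisfies $D\ge\frac1{m\varepsilon}+w-C$.
\end{theorem}

\begin{theorem}\label{th:rls}
Under RLS, $\DS=\frac1{m\varepsilon}+w+O(1)$.
\end{theorem}

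\noindent\emph{Remarks}
\begin{enumerate}
\item The value $w$ has a simple explanation. With $y$ clients per server, a lightly loaded server receives clients at rate about $\beta y$ and loses them at rate one. It should thus be idle with probability about $(\beta y)^{-y}$, which equals $1/M$ at $y=w$.
\item When arrivals join the shortest of $d$ sampled queues, the mean sojourn time is asymptotic to $\log(1/\varepsilon)/\log d$ as $m\to\infty$ and then $\varepsilon\to0$ \cite{Mitz}. Since $w=L/\log(\beta w)$, RLS behaves in that limit as if $d$ were $\beta w$. It therefore beats every fixed $d$, however small $\beta$ is.
\end{enumerate}

\subsection{Proofs}

If $M$ is bounded, so is $w$, and both theorems follow from Lemmas \ref{lem:dec} and \ref{lem:rough}. We therefore assume that $M$ is large.

\subsubsection{Proof of Theorem \ref{th:lower}}

The idea is that no strategy can refill a server that nobody samples.

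Realize the departures from each server by a Poisson clock of rate one. Let each client's sampling clock keep running after she has left. Start from a state $n$ and put $t=1/\beta$. Server $i$ is idle at time $t$ if, during $[0,t]$, its departure clock rings exactly $n_i$ times, it receives no new arrival, and no client samples it.

Given the number $A$ of arrivals at the other servers, the last event has probability at least $e^{-Y(n)-A/m}$, and $A$ has mean at most $m/\beta$. Put $q(k)=\beta^{-k}/k!$. Independence and Jensen's inequality give
\[
\P_n(N_i(t)=0)\ge e^{-2/\beta}\,e^{-Y(n)}\,e^{-\lambda_i/\beta}\,q(n_i).
\]
Let $K\ge K_0=\lceil e^2/\beta\rceil$ be an integer. For $k\le K$ we have $K!/k!\ge(K!)^{(K-k)/K}\ge(K/e)^{K-k}$, so $q(k)\ge q(K)e^{K-k}$. Consequently
\[
e^{-\lambda_i/\beta}q(n_i)\ge q(K)\,(K-n_i-\lambda_i/\beta).
\]
This also holds when $n_i>K$, since the right-hand side is then negative. If $Y(n)\le K-1-1/\beta$, averaging over $i$ and using Stirling's formula gives
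\[
\E_nZ(N(t))\ge e^{-2/\beta}e^{-K}q(K)\ge C^{-1}K^{-1/2}(\beta K)^{-K}.
\]
The stationary average of the left-hand side is $\varepsilon$. Put $Y'=Y^0+2+1/\beta$. By \eqref{eq:window}, for $K_0\le K\le w$,
\[
\P(Y'\le K)\le C\sqrt K\,(\beta K)^K/M\le C\sqrt w\,(\beta w)^{K-w}.
\]
The sum of these bounds over $K\le w-1$ is at most $C$. Hence
\[
\E Y'\ge\sum_{K_0\le K\le w-1}\P(Y'>K)\ge w-C,
\]
and \eqref{eq:D} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{th:rls}}

By Theorem \ref{th:lower} and Lemma \ref{lem:rough}, it suffices to prove that $\E Y^0\le w+C$.

The difficulty is that a lightly loaded server attracts only the clients of more heavily loaded ones. Its refill rate is close to $\beta Y$ only if nearly all servers are above it. We establish this with three potentials of increasing steepness. The first shows that at most half of the servers lie more than a constant below the average. The second reduces this fraction to $O(1/Y)$. The third can then use almost the full rate $\beta Y$.

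\medskip\noindent\textbf{The potentials.}
Let $y=w+K$, where the constant $K\ge0$ is chosen at the end. For large $M$,
\begin{equation}\label{eq:sizes}
e^y\le m^{1/8},\qquad y^y\le m^3,\qquad(\beta y)^y\le m^3,\qquad L\le y^2.
\end{equation}
Define two functions of the state, $\ell=\min\{Y,y\}$ and $g=e^{-Y/L}$.

A \emph{profile} consists of a constant $c\ge1$ and a smooth nondecreasing function $r\ge e$ on $[c,\infty)$ with $(\log r)'(u)\le2/u$. We put $r(u)=r(c)$ for $u<c$, and write $r$ for $r(\ell)$. All our profiles satisfy $r(y)\le m/3$ for large $M$. Define
\[
\psi_i=r^{(\ell-c-n_i)^+},\qquad\Psi=\av{\psi_i},\qquad T=\av{n_j\ind{n_j\ge\ell-c+1}}.
\]
If $\ell\le c$, then $\Psi=1$. If $\ell>c$, let $\varphi$ be the fraction of servers with $n_j<\ell-c+1$. Then $T\ge Y-(\ell-c+1)\varphi$, so
\begin{equation}\label{eq:T}
T\ge\max\{c-1,\ \ell(1-\varphi)\}.
\end{equation}

\begin{lemma}\label{lem:drift}
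Under RLS, the transitions that increase $\Psi$ contribute at most $(r-1+6\log r)\Psi$ to $\Omega\Psi$. Migrations never increase $\Psi$, and they contribute at most $-\beta(1-1/r)T(\Psi-1)$.
\end{lemma}

\begin{proof}
Each $\psi_i$ is nondecreasing in $\ell$ and nonincreasing in $n_i$. A departure from $i$ therefore multiplies $\psi_i$ by at most $r$ and increases no other term. An arrival raises $\ell$ by at most $1/m$. By the condition on $(\log r)'$, it raises each $\log\psi_i$ by at most $(\log r+2)/m\le3(\log r)/m$. It thus multiplies $\Psi$ by at most $1+6(\log r)/m$. Arrivals have total rate less than $m$, and the first claim follows.

A migration leaves $\ell$ unchanged. Since $\psi_i$ is convex in $n_i$, no move accepted by RLS increases $\Psi$. Suppose that $n_i<\ell-c$ and $n_j\ge\ell-c+1$. Then $n_j\ge n_i+2$, so clients move from $j$ to $i$ at rate $\beta n_j/m$. Such a move leaves $\psi_j=1$ and lowers $\psi_i$ by
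\[
\min\{\psi_i-1,\ (1-1/r)\psi_i\}\ge(1-1/r)(\psi_i-1).
\]
Summing over these pairs proves the second claim.
\end{proof}

The weight $g$ has little effect on drifts. It increases only at departures, and then by at most $2g/(mL)$. Hence, if $U\ge0$ satisfies $\sum_{i:n_i>0}U(n-e_i)\le3mU(n)$, where $e_i$ is the $i$th unit vector, then for large $M$
\begin{equation}\label{eq:weight}
\Omega(Ug)\le g\,(\Omega U+U).
\end{equation}

\begin{lemma}\label{lem:conc}
Suppose that $r(y)^y\le m^{1/8}$ and $1\le\eta\le m^{1/2}$. Let $\mathcal A$ be a set of states on which $\ell>c$ implies $\beta T\ge200r$. Then, for large $M$,
\[
\E[g;\Psi>3]\le me^{-\eta}\,\E g+me^{\eta m^{1/8}}\,\E[g;\mathcal A^c].
\]
\end{lemma}

\begin{proof}
Both $r$ and the $\psi_i$ are at most $m^{1/8}$. By the previous proof, upward jumps of $\Psi$ and jumps due to migrations have size at most $6m^{-3/4}\le1/\eta$. Let $U=e^{\eta\Psi}$, to which \eqref{eq:weight} therefore applies. For $0\le u\le1$ we have $e^u-1\le2u$ and $e^{-u}-1\le-u/2$. Lemma \ref{lem:drift} gives
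\[
\Omega U\le\eta U\bigl[14r\Psi-\tfrac14\beta T(\Psi-1)\bigr].
\]
On $\mathcal B=\mathcal A\cap\{\Psi\ge2\}$ this is at most $-2U$. Everywhere it is at most $14m^{3/4}U\le(m-2)U$. Thus $\Omega(Ug)\le-Ug+mUg\mathbf 1_{\mathcal B^c}$. By (D1),
\[
e^{3\eta}\,\E[g;\Psi>3]\le\E[Ug]\le me^{2\eta}\,\E g+me^{\eta m^{1/8}}\,\E[g;\mathcal A^c].\qedhere
\]
\end{proof}

We now use three profiles, distinguished by subscripts. The constants $c_1,c_2,c_3$ will not depend on $K$.

\medskip\noindent\textbf{First profile.}
Take $r_1=e$ and $c_1=1+200e/\beta$. By \eqref{eq:sizes} and \eqref{eq:T}, Lemma \ref{lem:conc} applies with $\mathcal A$ equal to the whole state space. With $\eta=m^{1/2}$ it gives
\[
\E[g;\Psi_1>3]\le me^{-\sqrt m}\,\E g.
\]

\medskip\noindent\textbf{Second profile.}
Take $r_2(u)=u^{1/24}$. Choose $c_2\ge\max\{c_1+3,e^{24}\}$ so that $\beta u/2\ge200r_2(u)$ for $u\ge c_2$. A server with $n_j<\ell-c_2+1$ has a term of at least $e^2$ in $\Psi_1$. On $\{\Psi_1\le3,\ \ell>c_2\}$ we thus have $\varphi_2\le3e^{-2}<1/2$, and so $T_2\ge\ell/2$. Lemma \ref{lem:conc} with $\mathcal A=\{\Psi_1\le3\}$ and $\eta=m^{1/4}$ gives
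\begin{equation}\label{eq:bad}
\E[g;\Psi_2>3]\le\bigl(me^{-m^{1/4}}+m^2e^{m^{3/8}-m^{1/2}}\bigr)\E g\le m^{-4}\,\E g.
\end{equation}

\medskip\noindent\textbf{Third profile.}
Take $r_3(u)=\beta u-8\log u$. Choose $c_3\ge c_2+25$ so large that this is a profile and that, for $u\ge c_3$,
\[
\beta\bigl(1-1/r_3(u)\bigr)(u-3)\ge r_3(u)+1+6\log r_3(u).
\]
This is possible because the left-hand side is $r_3(u)+8\log u+O(1)$.

Suppose that $\Psi_2\le3$ and $\ell>c_3$. A server with $n_j<\ell-c_3+1$ has a term of at least $\ell$ in $\Psi_2$. Hence $\varphi_3\le3/\ell$ and $T_3\ge\ell-3$. Lemma \ref{lem:drift} now gives
\[
\Omega\Psi_3\le-2\Psi_3+r_3+1+6\log r_3\le-2\Psi_3+8\beta y.
\]
The same bound holds when $\ell\le c_3$, because $\Psi_3=1$ there. In every state, Lemma \ref{lem:drift} and \eqref{eq:sizes} give $\Omega\Psi_3+2\Psi_3\le8\beta y\,m^3\le m^4$. Moreover $\sum_{i:n_i>0}\Psi_3(n-e_i)\le(m+r_3)\Psi_3(n)$, so \eqref{eq:weight} applies and
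\[
\Omega(\Psi_3g)\le-\Psi_3g+8\beta y\,g+m^4g\,\ind{\Psi_2>3}.
\]
From (D1), \eqref{eq:bad} and \eqref{eq:laplace} we obtain
\[
\E[\Psi_3g]\le(8\beta y+1)\,\E g\le CyL\,\varepsilon M.
\]

On $\{y\le Y\le4L\}$ we have $\Psi_3g\ge e^{-4}Z\,r_3(y)^{y-c_3}$. For large $M$,
\[
r_3(y)^{y-c_3}\ge(\beta y)^{y-c_3}\Bigl(1-\frac{8\log y}{\beta y}\Bigr)^y\ge M(\beta y)^{K-c_3}y^{-16/\beta}.
\]
Using $L\le y^2$, we conclude that
\[
4L\,\P(y\le Y^0\le4L)\le Cy^{5+16/\beta}(\beta y)^{c_3-K}.
\]
With $K=c_3+5+16/\beta$, the right-hand side is a constant. Together with the tail bound in Lemma \ref{lem:rough}, this gives $\E Y^0\le y+C$, as required. \qed

\section{Load-oblivious strategies}

\subsection{Mean sojourn time and the price of obliviousness}

The first two theorems again hold for all $m\ge2$ and all arrival rates with $0<\lambda<1$.

\begin{theorem}\label{th:rlo}
Under RLO, $\DO=\frac1{m\varepsilon}+L+\frac1\beta\log(1+L)+O(1)$.
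\end{theorem}

\begin{theorem}\label{th:anyQ}
For every irreducible generator $Q$, the mean sojourn time under RLO$(Q)$ satisfies $D_Q\ge\lambda^{-1}\log(1/\varepsilon)$.
\end{theorem}

To compare the strategies, fix the proportions $\lambda_i/(m\lambda)$ in which arrivals are split, and let the load $\lambda$ vary.

\begin{theorem}\label{th:price}
Fix $\beta>0$. As $m\to\infty$, uniformly in the split of the arrivals,
\[
\sup_{0<\lambda<1}\frac{\DO}{\DS}=W(\beta\log m)+O\Bigl(\frac{(\log\log m)^2}{\log m}\Bigr).
\]
The ratio at $\lambda=1-1/m$ satisfies the same estimate. At that load, $D_Q/\DS\ge W(\beta\log m)-o(1)$, uniformly over all irreducible $Q$.
\end{theorem}

\noindent\emph{Remarks}
\begin{enumerate}
\item In elementary terms, the price of obliviousness is
\[
\log\log m-\log\log\log m+\log\beta+o(1).
\]
\item Theorems \ref{th:rls} and \ref{th:rlo} also show where the advantage of RLS disappears. If $m\to\infty$, $\varepsilon\to0$ and $\varepsilon m\log m\to\gamma\in[0,\infty]$, then $\DO/\DS\to1+\gamma$.
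\item Such slow growth is consistent with the modest gains observed in \cite{GLMPS}. Our constants are large, however, and the theorems make no numerical prediction for small systems.
\end{enumerate}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{th:rlo}}

By Lemma \ref{lem:rough} we may assume that $M$ is large. Put $y_*=L+\beta^{-1}\log L\le2L$ and $X=Y^0-y_*$. We shall prove that
\begin{equation}\label{eq:two}
\E e^{-\rho X}\le C\quad\text{and}\quad\E e^{\sigma X}\le C,\qquad\text{where }\rho=1+\frac1L,\quad\sigma=\frac12-\frac2L.
\end{equation}
Jensen's inequality then gives $|\E X|\le C$, and Lemma \ref{lem:rough} gives the theorem.

Fix a server $i$ and $\theta\in\{1/2,1\}$. Put
\[
a=1-\frac\theta m,\qquad\alpha=\frac1{\beta a},\qquad x_1=a-\frac1M.
\]
For $0<x\le x_1$, define
\[
v=v(x)=1+\frac{1-\theta-x}{m-1},\qquad h_x(n)=x^{n_i}v^{|n|-n_i}.
\]
Then $x\le a\le v$ and $x+(m-1)v=ma$. When a client resamples, her factor in $h_x$ is replaced by one with mean $a$. Migrations therefore contribute exactly $\beta(a-x)\partial_xh_x$ to $\Omega h_x$. Let $I$ be the number of idle servers other than $i$. Adding arrivals and departures gives
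\begin{equation}\label{eq:gen}
\Omega h_x=\beta(a-x)\partial_xh_x+h_x\Bigl[A(x)-\ind{n_i=0}\frac{1-x}x+I\,\frac{v-1}v\Bigr],
\end{equation}
where
\begin{align*}
A(x)&=\lambda_i(x-v)+m\lambda(v-1)+\frac1x-1-(m-1)\frac{v-1}v\\
&=(a-x)\Bigl(\frac1{ax}-\frac{m\lambda_i}{m-1}\Bigr)+R(x),\\
R(x)&=(1-\theta-x)\Bigl(\frac{m\lambda}{m-1}-\frac1v\Bigr)+\frac1a-1.
\end{align*}
Since $\varepsilon$ and $1/m$ are at most $1/M$, we have $|R(x)|\le C/M\le C(a-x)$.

\medskip\noindent\textbf{Lower tail.}
Take $\theta=1$, and suppose that $\lambda_i\le2$. Then $h_x\le v^{|n|}\le e^{-xY}$ and $I(v-1)/v\ge-4Z$. So for some $b\ge0$ depending only on $\beta$,
\[
\Omega h_x\ge\beta(a-x)\Bigl[\partial_xh_x+\Bigl(\frac\alpha x-b\Bigr)h_x\Bigr]-\bigl(\ind{n_i=0}+4Z\bigr)\frac{e^{-xY}}x.
\]
The bounded function $f_i=\int_0^{x_1}\frac{x^\alpha e^{-bx}}{\beta(a-x)}h_x\,dx$ therefore satisfies
\[
\Omega f_i\ge x_1^\alpha e^{-b}h_{x_1}-\bigl(\ind{n_i=0}+4Z\bigr)\int_0^{x_1}\frac{x^{\alpha-1}e^{-xY}}{\beta(a-x)}\,dx.
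\]
Split the last integral at $x=1/2$. Since $1/\beta\le\alpha\le2/\beta$, it is at most $CJ(Y)$, where
\[
J(t)=(1+t)^{-1/\beta}+Le^{-t/2}.
\]
In every state, at least $m/4$ servers satisfy both $\lambda_i\le2$ and $n_i\le4Y$. For each of them, $h_{x_1}\ge x_1^{4Y}a^{mY}\ge e^{-\rho Y}$. Apply (D2) to $f_i$ and sum over the servers with $\lambda_i\le2$. This gives $\E e^{-\rho Y}\le C\,\E[ZJ(Y)]$. By \eqref{eq:laplace}, there is a constant $C_1$ such that
\[
M\,\E e^{-\rho Y^0}\le C_1\E J(Y^0).
\]
For $t\le L/2$ we have $C_1J(t)\le C_1(1+L)\le\frac12Me^{-\rho t}$. For $t>L/2$ we have $J(t)\le CL^{-1/\beta}$. Hence $M\,\E e^{-\rho Y^0}\le CL^{-1/\beta}$, that is, $\E e^{-\rho X}\le Ce^{(\rho-1)y_*}$. This proves the first half of \eqref{eq:two}.

\medskip\noindent\textbf{Upper tail.}
Take $\theta=1/2$ and any $i$. Now $I(v-1)/v\le(1/2-x)^+\le a-x$. Dropping the term with $\lambda_i$ from \eqref{eq:gen}, we get, for a constant $b\ge0$,
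\[
\Omega h_x\le\beta(a-x)\Bigl[\partial_xh_x+\Bigl(\frac\alpha x+b\Bigr)h_x\Bigr]-\ind{n_i=0}\frac{a-x}x\,v^{|n|}.
\]
The nonnegative function $f_i=\int_0^{x_1}\frac{x^\alpha e^{bx}}{\beta(a-x)}h_x\,dx$ therefore satisfies
\[
\Omega f_i\le e^bv(x_1)^{|n|}-\frac1\beta\ind{n_i=0}\int_0^{1/L}x^{\alpha-1}v(x)^{|n|}\,dx.
\]
Here $v(x_1)=a+1/(M(m-1))\le e^{-\sigma/m}$. For $x\le1/L$ we have $v(x)\ge1+(\sigma+1/L)/m\ge e^{\sigma/m}$. Also $L^\alpha\le CL^{1/\beta}$, because $\alpha=1/\beta+O(1/m)$. Apply (D1), average over $i$ and use \eqref{eq:laplace}:
\[
\varepsilon\,\E e^{\sigma Y^0}\le CL^{1/\beta}\,\E e^{-\sigma Y}\le C\varepsilon\,e^{y_*}\,\E e^{-\sigma Y^0}.
\]
Thus $\E e^{\sigma X}\le Ce^{(1-2\sigma)y_*}\E e^{-\sigma X}$. Since $(1-2\sigma)y_*\le8$ and $e^{-\sigma X}\le1+e^{-\rho X}$, the second half of \eqref{eq:two} follows. \qed

\subsubsection{Proof of Theorem \ref{th:anyQ}}

Construct the system from a Poisson process of clients, each marked with her service requirement and her whole trajectory. Adding clients cannot make anyone leave earlier. Indeed, consider the first time at which some client leaves the larger system while she remains in the smaller one. Up to that time, every server was at least as crowded in the larger system. She has therefore received no more service there, which is a contradiction.

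Start the system empty, write $\P_0$ for its law, and fix $i$ and $t$. Divide $[0,t]$ into $K>mt$ equal intervals. Let $A_k$ be the event that some client who arrived in the $k$th interval is at server $i$ at time $t$. These events are increasing, and
\[
\P_0(A_k)\le mt/K,\qquad\sum_k\P_0(A_k)\le\E_0N_i(t).
\]
The Harris inequality states that decreasing events of a Poisson process are positively correlated \cite[Chapter 20]{LP}. Hence
\[
\P_0(N_i(t)=0)\ge\prod_k\bigl(1-\P_0(A_k)\bigr)\ge\exp\Bigl(-\frac{\E_0N_i(t)}{1-mt/K}\Bigr).
\]
Let $K\to\infty$, average over $i$ and use Jensen's inequality. This gives $\E_0Z(N(t))\ge\exp(-\E_0Y(N(t)))$. Adding a stationary initial population shows that $\E_0Y(N(t))\le\lambda D_Q$. As $t\to\infty$, $\E_0Z(N(t))$ tends to $\varepsilon$ by Lemma \ref{lem:dec}. Thus $\varepsilon\ge e^{-\lambda D_Q}$. \qed

\subsubsection{Proof of Theorem \ref{th:price}}

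Let $L_0$ be a large constant. If $L\le L_0$, Theorems \ref{th:rls} and \ref{th:rlo} give $\DO\le\DS+C$. Since $\DS\ge1$, the ratio is then bounded. If $L>L_0$, the same theorems give
\[
\frac{\DO}{\DS}\le\max\Bigl\{1,\ \frac{L+C\log L}{w-C}\Bigr\}\le W(\beta L)+C\,\frac{(\log L)^2}L.
\]
The last expression is increasing for $L\ge L_0$, because the derivative of $W(\beta L)$ is asymptotic to $1/L$. As $L\le\log m$, the upper bound follows.

At $\varepsilon=1/m$ we have $L=\log m$, $\DS=w+O(1)$ and $\DO=L+O(\log L)$. This gives the matching lower bound. At the same load, $D_Q\ge L$ by Theorem \ref{th:anyQ}, which gives the last assertion. \qed

\section{Related work}

The model and the comparison of RLS with RLO come from \cite{GLMPS}. That paper derives mean-field equations for both strategies, finds the fixed point for RLO, and treats the RLS equations numerically. In closed systems, Berenbrink, Kling, Liaw and Mehrabian \cite{BKLM} later found the exact order of the balancing time of RLS. Yun and Prouti\`ere \cite{YP} proved that RLS remains throughput-optimal when service speeds depend on both the client and the server. We know of no earlier result that gives the growth rate of the sojourn time under RLS, or its worst-case ratio to RLO.

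More is known about oblivious movement. For fixed $m$, Borst and Simatos \cite{BS} proved that the population under RLO$(Q)$ behaves in heavy traffic like that of one pooled server. This corresponds to the term $1/(m\varepsilon)$. Simatos and Simonian \cite{SS} studied a one-cell fixed-point model with static and mobile users, and bounded its population on the scale $\log(1/\varepsilon)$. For $m=\infty$ and equal arrival rates, the expansion in Theorem \ref{th:rlo} can also be read from the fixed point in \cite{GLMPS}. What that theorem adds is a bounded error for every finite system, every load and every split of the arrivals.

The load $1-1/m$ belongs to the non-degenerate slowdown regime. Gupta and Walton \cite{GW} and You \cite{You} analyze routing upon arrival in this regime, also through the relation between idleness and population. Minnebo and Van Houdt \cite{MV} compare push and pull transfers of jobs under a given probe rate, in the infinite-system limit.

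Several of our tools are adapted from earlier work. Weighting the population by unused service is central to the drift method of Eryilmaz and Srikant \cite{ES}. Exponential potentials are used by Hajek \cite{Haj} and, for load balancing, by Peres, Talwar and Wieder \cite{PTW}. The idea of controlling a steep potential by a milder one appears in Los and Sauerwald \cite{LS}. The test functions for RLO are related to a martingale of Simatos and Tibi \cite{ST}. The use of the Harris inequality in Theorem \ref{th:anyQ} is the standard lower bound that accompanies Janson's inequality.

\section{Conclusion}

For identical servers, exponential service requirements and a fixed sampling rate, we have determined the mean sojourn times of RLS and RLO up to a bounded error. Comparing two loads before moving saves a factor of at most $W(\beta\log m)+o(1)$, and saves that much when the spare capacity equals one server. Knowing all the loads saves only a further additive constant.

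Two questions remain. Our constants depend on $\beta$, so we have not determined the price of obliviousness when $\beta$ varies with $m$. We have also assumed equal capacities. With unequal ones, RLS keeps fewer clients at slow servers and so exposes them to idleness. It would be interesting to know when this makes blind hopping the better strategy.

\end{document}
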